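\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\RA}{R_{\mathrm{Ad}}}
\newcommand{\Rb}{R_{\mathrm{bd}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{\Large\textbf{A Sharp Gain Window for the Stability of General Triangular Formations under Heterogeneous Sensing and Mixed Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies three planar robots under gradient-based control, of which one regulates two distances and a signed area while the others regulate one bearing each. Let $\RA$ be the ratio of the area gain to the distance gain. We prove that the desired shape is the only stable steady state, for every nondegenerate triangle and every bearing gain, if and only if $1\le\RA\le8$. For isosceles triangles we determine exactly when incorrect steady states exist. We also prove two convergence results for arbitrary triangles. If $0<\RA\le8$ and the bearing gain is sufficiently large, every collision-free solution reaches the desired shape. If $\RA$ is close to $2$ and the bearing gain is sufficiently small, almost every solution that keeps a prescribed clearance does so.
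\end{abstract}

\section{Introduction}
A team of robots can acquire a prescribed shape by letting each member correct the geometric quantities that it senses \cite{Oh}. These quantities need not be of one type. Distances and bearings are combined in \cite{Bishop}, and signed areas are added to distances in \cite{Anderson} to distinguish a formation from its mirror image.

The choice of the area gain is well understood when one robot steers relative to two neighbors that do not react to it. Cao et al.\ \cite{Cao} found a single gain, $\RA=2$ in our notation, that gives almost global convergence for all triangles. Sugie et al.\ \cite{Sugie} showed that $\RA\ge1$ suffices for isosceles triangles and that high gains can create incorrect stable equilibria for other shapes; see also \cite{Liu}.

When neighbors react to each other through different sensors, this hierarchy is lost. Chan, Jayawardhana and Garcia de Marina \cite{ChanTAC} showed that one distance robot and two bearing robots, the (\textbf{1D2B}) setup, can lock into a flipped triangle that drifts at constant velocity. Local stability of larger heterogeneous teams is treated in \cite{Chen}. The work closest to ours is \cite{Chan}, which adds a signed area term to the (\textbf{1D2B}) setup. Its Theorems 1 and 2 give sufficient gain conditions for isosceles triangles with the distance robot at the apex. It leaves general triangles open, and it supports two further claims by numerics only: that large area gains create no incorrect equilibrium for acute isosceles triangles, and that $\RA\ge1$ already prevents the drift for isosceles triangles.

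The theorems of \cite{Chan} are worded as convergence results, but their proofs establish the absence of incorrect steady states. In a four-dimensional system with no known Lyapunov function, this does not exclude other recurrent motions. We therefore treat three questions separately, for the controller of \cite{Chan} without modification.
\begin{enumerate}
\item \emph{Existence.} For every triangle we find the exact range of $\RA$ that removes the drifting states at all bearing gains. For isosceles triangles we replace the conditions of \cite{Chan} by one necessary and sufficient inequality (Theorem~\ref{thm:exist}).
\item \emph{Stability.} Our main result is that, for $1\le\RA\le8$, the desired shape is the only stable steady state for every triangle and every bearing gain. Neither endpoint can be improved (Theorem~\ref{thm:main}).
\item \emph{Convergence.} For every triangle and $0<\RA\le8$, all collision-free solutions converge when the bearing gain is large enough (Theorem~\ref{thm:large}). For $\RA$ near $2$ and a small enough bearing gain, almost all solutions with a prescribed clearance converge (Theorem~\ref{thm:small}).
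\end{enumerate}
Theorems~\ref{thm:exist} and~\ref{thm:main} prove both numerical claims, the second up to a null set of initial conditions. The bearing gain thresholds in Theorems~\ref{thm:large} and~\ref{thm:small} are not explicit, and we do not prove global convergence over the whole range of gains asserted in \cite{Chan}.

Section~\ref{sec:prel} collects preliminaries, and Section~\ref{sec:setup} describes the closed loop and its linearization. Sections~\ref{sec:exist}--\ref{sec:conv} address the three questions in turn. Section~\ref{sec:num} gives examples and Section~\ref{sec:concl} concludes.

\paragraph*{Notation}
We write $|x|$ for the Euclidean norm, $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $x^\perp=-Jx$ and $x\times y=x^\top Jy$. In a formula with an index $i\in\{1,2\}$, the letter $j$ is the other index. The letter $c$ denotes positive constants that may change between lines.

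\section{Preliminaries}\label{sec:prel}
\subsection{Robot configurations}
Robots \texttt{R1}, \texttt{R2}, \texttt{R3} have positions $p_1,p_2,p_3\in\mathbb R^2$. Put
\[
z_i=p_{i+1}-p_1,\qquad d_i=|z_i|,\qquad g_i=z_i/d_i,\qquad w=z_2-z_1 .
\]
If $\theta$ is the signed angle from $g_1$ to $g_2$, then $a=z_1\times z_2=d_1d_2\sin\theta$ is twice the signed area. Desired values carry a star. The desired triangle $z^\star$ has sides $\ell_i=d_i^\star>0$ and angle $\theta^\star\in(0^\circ,180^\circ)$. We call it \emph{isosceles} if $\ell_1=\ell_2$. The set of configurations with $z=z^\star$ is $\mathcal S_p$. We abbreviate
\begin{gather*}
C=\cos\theta^\star,\quad s=\sin\theta^\star,\quad \epsilon=1-C,\quad L=\ell_1\ell_2,\quad D=d_1d_2,\quad \sigma=d_1+d_2,\\
e_i=d_i^2-\ell_i^2,\quad f_i=e_id_i,\quad b_i=g_i-g_i^\star,\quad |b|^2=|b_1|^2+|b_2|^2 .
\end{gather*}
A solution is \emph{feasible} if it exists with $d_1,d_2>0$ for all $t\ge0$. Absence of collisions is also a standing assumption in \cite{Chan}.

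\subsection{Stability tools}
We use three standard facts.
\begin{enumerate}
\item[(F1)] A real quartic $\zeta^4+\alpha_1\zeta^3+\alpha_2\zeta^2+\alpha_3\zeta+\alpha_4$ is Hurwitz if all $\alpha_n>0$ and $\alpha_2>\alpha_3/\alpha_1+\alpha_1\alpha_4/\alpha_3$. If some $\alpha_n<0$, it has a root with positive real part.
\item[(F2)] Call a zero of a smooth vector field \emph{linearly unstable} if the Jacobian there has an eigenvalue with positive real part. The initial conditions that converge to such zeros form a null set. This follows from the center-stable manifold theorem \cite{Shub} and a countable covering of these zeros.
\item[(F3)] Suppose that the flow of a locally Lipschitz field takes a compact set $\mathcal K$, at time $T$, into the $\nu$-neighborhood of a set $\mathcal A$. By Gronwall's inequality, any solution of a sufficiently small perturbation that stays in $\mathcal K$ is within $2\nu$ of $\mathcal A$ for all $t\ge T$.
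\end{enumerate}

\section{The (\textbf{1D2B}) Setup with a Signed Area Term}\label{sec:setup}
\subsection{The closed loop and its steady states}
Let $K_{\rm d},K_{\rm b},K_{\rm A}>0$ be the distance, bearing and area gains, and set
\[
k=\Rb=K_{\rm b}/K_{\rm d},\qquad 2\rho=\RA=K_{\rm A}/K_{\rm d}.
\]
After rescaling time by $K_{\rm d}$, the controller of \cite{Chan} reads $\dot p_1=u$, $\dot p_{i+1}=-kb_i$, so that
\begin{equation}\label{eq:sys}
\dot z_i=-kb_i-u,\qquad u=e_1z_1+e_2z_2+\rho(a-a^\star)Jw .
\end{equation}
A \emph{steady state} is a zero of \eqref{eq:sys} with $d_1,d_2>0$, and stability always refers to \eqref{eq:sys}. A steady state is an \emph{equilibrium configuration} if $u=0$ and a \emph{moving configuration} otherwise. It is \emph{incorrect} if $z\ne z^\star$. The following is \cite[Proposition 1]{Chan}, written in the basis $g_1,g_2$.

\begin{proposition}
Equilibrium configurations ($\iota=0$) have $g_i=g_i^\star$, and moving configurations ($\iota=1$) have $g_i=-g_j^\star$. With these bearings, $z$ is a steady state if and only if
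\begin{equation}\label{eq:ss}
f_i+\iota k+qD(d_j-Cd_i)=0\quad(i=1,2),\qquad q=\rho+\eta,\quad \eta=(2\iota-1)\rho L/D .
\end{equation}
\end{proposition}
\begin{proof}
The equation $\dot w=0$ means $g_2-g_1=g_2^\star-g_1^\star$, which has exactly the two stated solutions in unit vectors. The remaining equation is $u=-\iota k(g_1+g_2)$. In both cases $\cos\theta=C$ and $\rho(a-a^\star)=qD\sin\theta$. Now use $\sin\theta\,Jw=\sum_i(d_j-Cd_i)g_i$.
\end{proof}

The system is invariant under scaling lengths by $\lambda$, $k$ by $\lambda^3$ and time by $\lambda^{-2}$. We may thus \emph{normalize} a given steady state to $D=1$. We then write
\[
\tau=d_1^2+d_2^2,\qquad \delta=\tau-2\ge0,\qquad y=|w|^2=\delta+2\epsilon,\qquad \kappa=k\sigma .
\]
Here $\sigma^2=\tau+2$ and $d_1^3+d_2^3=\sigma(\tau-1)$, and \eqref{eq:ss} becomes
\begin{equation}\label{eq:norm}
\ell_i^2=d_i^2+\iota kd_j+q(d_j^2-C).
\end{equation}
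The desired shape has $\iota=q=0$ and $\eta=-\rho$.

\subsection{Linearization}
One computation covers all steady states.

\begin{proposition}\label{prop:char}
At a normalized steady state, the Jacobian of \eqref{eq:sys} has characteristic polynomial
\[
\Pi(\zeta)=\zeta^2Q_1(\zeta)+\kappa\zeta Q_{\rm m}(\zeta)+k^2Q_0(\zeta),\qquad Q_\bullet(\zeta)=\zeta^2+T_\bullet\zeta+\Delta_\bullet .
\]
Here $Q_1(\zeta)=\det\big((\zeta-qy-\iota\kappa)I+N\big)$ for a positive definite matrix $N$, and
\begin{align*}
\tr N&=2\tau+\rho y,\qquad \det N=4s^2(1-\rho)+2\rho\tau y,\\
T_0&=\tau(2+\rho s^2)-qy-\iota\kappa,\qquad T_{\rm m}=T_0-\epsilon(q+\rho C)-2\iota k/\sigma,\\
\Delta_0/s^2&=4-4q\rho-2\eta(\tau^2-2)+2\rho C\tau(q-1)+\iota\big[k^2-\kappa(2\tau-2-\eta-\rho C)\big].
\end{align*}
At $z^\star$ we also have $\Delta_{\rm m}=\Delta_0-2\rho C\epsilon(\tau-1-C)$.
\end{proposition}
\begin{proof}
The matrices $H_i=\partial u/\partial z_i$ are
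\begin{align*}
H_1&=e_1I+2z_1z_1^\top+\rho Jw(Jz_2)^\top-q\sin\theta\,J,\\
H_2&=e_2I+2z_2z_2^\top-\rho Jw(Jz_1)^\top+q\sin\theta\,J .
\end{align*}
Since $\partial b_i/\partial z_i=g_i^\perp g_i^{\perp\top}/d_i$, Sylvester's determinant identity gives
\[
\Pi=(d_1\zeta+k)(d_2\zeta+k)\det(\zeta I+M_{\omega_1\omega_2}),\qquad
M_{\omega_1\omega_2}=\sum_iH_i\big(g_ig_i^\top+\omega_ig_i^\perp g_i^{\perp\top}\big),
\]
where $\omega_i=d_i\zeta/(d_i\zeta+k)$. The determinant is affine in each $\omega_i$. This yields the stated form of $\Pi$, in which $Q_1$ and $Q_0$ come from $M_{11}$ and $M_{00}$, and
\[
\sigma Q_{\rm m}=d_1\det(\zeta I+M_{10})+d_2\det(\zeta I+M_{01}).
\]

We have $M_{11}=(e_1+e_2)I+N$ with $N=2\sum_iz_iz_i^\top+\rho Jw(Jw)^\top$, and $e_1+e_2=-qy-\iota\kappa$ by \eqref{eq:norm}. The Cauchy--Binet formula gives $\det N=4s^2+2\rho\sum_i(z_i\cdot w)^2$, where $(z_i\cdot w)^2=d_i^2y-s^2$.

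Next put $v=q(d_2g_1-d_1g_2)-\rho Cw$. Eliminating $e_i$ by \eqref{eq:ss}, we get
\begin{gather*}
H_iz_i=(2d_i^3-\eta d_j-\rho Cd_i-\iota k)g_i+\big((q+\rho)d_i-\rho Cd_j\big)g_j,\\
H_1z_1^\perp=-(v+\iota kg_1)^\perp,\qquad H_2z_2^\perp=(v-\iota kg_2)^\perp .
\end{gather*}
The first line gives $T_0=\sum_id_j\,g_i\cdot H_iz_i$ and $\Delta_0=(H_1z_1\times H_2z_2)(g_1\times g_2)$, which expand to the stated values. The second gives $\sigma(T_{\rm m}-T_0)=v\cdot(g_2-g_1)-2\iota k$, and $v\cdot(g_2-g_1)=-\sigma\epsilon(q+\rho C)$. At $z^\star$ we have $v=-\rho Cw$ and $H_ig_i=2d_i^2g_i+\rho sd_jJw$. Cauchy--Binet then gives
\[
\sigma(\Delta_{\rm m}-\Delta_0)=\epsilon\,(H_2g_2-H_1g_1)\cdot v=-2\rho C\epsilon\sigma(\tau-1-C).\qedhere
\]
\end{proof}

\section{Existence of Incorrect Configurations}\label{sec:exist}
We first ask when \eqref{eq:ss} has solutions other than the desired one.

\subsection{Equilibrium configurations}
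\begin{lemma}\label{lem:eq}
If an incorrect equilibrium configuration exists, then $C>0$, $\ell_1\ne\ell_2$ and $\RA>8/C^2$.
\end{lemma}
\begin{proof}
Normalize, and assume by the symmetry of \eqref{eq:norm} that $t=d_2^2\ge1$. Put $\alpha=t(t-C)>0$ and $\beta=(Ct-1)/t^2$, so that $\beta<t-1<\alpha$. Then
\[
\ell_1^2=(1+q\alpha)/t,\qquad \ell_2^2=t(1-q\beta),\qquad L=1-q/\rho .
\]
The case $q=0$ is the desired shape. If $q<0$, then $L>1$, whereas $L^2\le(1-|q|\alpha)(1+|q|\alpha)<1$. Hence $q>0$ and $L<1$. It follows that $1-q\beta<L^2<L=1-q/\rho$, that is, $\rho\beta>1$. This forces $C>0$, and $\beta\le C^2/4$ gives $\rho>4/C^2$. Finally, $\ell_1^2+\ell_2^2=\tau+qy>2>2L$, so $\ell_1\ne\ell_2$.
\end{proof}

\subsection{Moving configurations}
Define
\[
\tau^\star=\frac{\ell_1}{\ell_2}+\frac{\ell_2}{\ell_1},\qquad
R_{\rm mv}=\frac{C\tau^\star+\sqrt{(C\tau^\star)^2+4s^2}}{s^2},\qquad
\widehat d=\sqrt3\,\sqrt[3]{\Rb/2}.
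\]
The length $\widehat d$ is the threshold used in \cite{ChanTAC,Chan}.

\begin{lemma}\label{lem:mv}
A moving configuration exists for some $k>0$ if and only if $\RA<R_{\rm mv}$.
\end{lemma}
\begin{proof}
For $\iota=1$ and $d=(d_1,d_2)^\top$, equation \eqref{eq:ss} reads $(D+L)S(d)d=k(1,1)^\top$, where
\[
S(d)=\begin{bmatrix}\rho C-e_1/(D+L)&-\rho\\-\rho&\rho C-e_2/(D+L)\end{bmatrix}.
\]
The matrix $S(0)$ is positive definite at $\rho=0$, is affine in $\rho$, and has determinant $1+\rho C\tau^\star-\rho^2s^2$. It is therefore positive definite exactly when $2\rho<R_{\rm mv}$.

A positive solution satisfies $S_{ii}(d)>\rho d_j/d_i$, so $S(d)$ is positive definite. So is $S(0)$, whose diagonal entries are larger. Conversely, if $S(0)$ is positive definite, its inverse has positive entries. The implicit function theorem at $d=0$ then gives a positive solution for small $k>0$.
\end{proof}

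\begin{lemma}\label{lem:iso}
Let $\ell_1=\ell_2=\ell$. A moving configuration exists if and only if $(1-\rho\epsilon)^3\ell^6\ge(1+\rho\epsilon)\widehat d^{\,6}$.
\end{lemma}
\begin{proof}
Put $x=\rho\epsilon$. The sum of the two equations \eqref{eq:ss} is
\[
2k=\sigma\big[(1-x)\ell^2-\sigma^2+(3-x)D\big].
\]
Since $D\le\sigma^2/4$, this requires $x<1$ and $k\le h[(1-x)\ell^2-(1+x)h^2]$ with $h=\sigma/2$. Conversely, any $h>0$ giving equality yields the solution $d_1=d_2=h$. The maximum of the right-hand side over $h>0$ is $\frac{2}{3\sqrt3}\ell^3\sqrt{(1-x)^3/(1+x)}$, while $k=\frac2{3\sqrt3}\widehat d^{\,3}$.
\end{proof}

These lemmas combine as follows.

\begin{theorem}\label{thm:exist}
Consider \eqref{eq:sys} with positive gains.
\begin{enumerate}
\item[(a)] Assume $\theta^\star\ge90^\circ$, or $\ell_1=\ell_2$, or $\RA\cos^2\theta^\star\le8$. Then $z^\star$ is the only steady state for every $\Rb>0$ if and only if $\RA\ge R_{\rm mv}$.
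\item[(b)] If $\ell_1=\ell_2=\ell$, then $z^\star$ is the only steady state if and only if
\[
(1-x)^3\ell^6<(1+x)\widehat d^{\,6},\qquad x=\tfrac12\RA(1-\cos\theta^\star).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:eq} excludes incorrect equilibria in both parts. Apply Lemmas~\ref{lem:mv} and~\ref{lem:iso}.
\end{proof}

The inequality in (b) holds whenever $\ell\le\widehat d$ or $\RA\ge2/(1-\cos\theta^\star)$. This includes all the gains in Theorems 1 and 2 of \cite{Chan} and in its numerically supported Corollary 1.

\section{Stability Analysis for General Triangles}\label{sec:stab}
Since $R_{\rm mv}\to\infty$ as $\theta^\star\to0$, no single value of $\RA$ removes all moving configurations for all shapes. We show that a single value can nevertheless make all of them unstable. Below, $\alpha_1,\dots,\alpha_4$ are the coefficients of $\Pi$.

\subsection{Equilibrium configurations}
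\begin{lemma}\label{lem:des}
Assume $\RA\le8$, or $\ell_1=\ell_2$, or $\theta^\star\ge90^\circ$. Then $z^\star$ is locally exponentially stable for every $k>0$.
\end{lemma}
\begin{proof}
Normalize, and put $G=\tau-1-C>0$, $E=\tau^2-2-C\tau=\tau G+\delta$ and $h=s^2\tau-C\epsilon\ge\epsilon(2+C)$. Proposition~\ref{prop:char} gives $\Delta_1>0$ and
\begin{gather*}
T_1=2\tau+\rho y,\qquad T_0=\tau(2+\rho s^2),\qquad T_{\rm m}=2\tau+\rho h,\\
\Delta_0=s^2(4+2\rho E),\qquad \Delta_{\rm m}=\Delta_0-2\rho C\epsilon G .
\end{gather*}
For $C>0$ we have $s^2\ge2C\epsilon$ and $E\ge2G$, so $\Delta_{\rm m}\ge\frac34\Delta_0$ and $T_{\rm m}\ge\frac34T_0$. For $C\le0$ we have $\Delta_{\rm m}\ge\Delta_0$ and $T_{\rm m}\ge T_0$. In particular, all $\alpha_n$ are positive, and $\alpha_2>k\sigma T_{\rm m}$. By (F1) it suffices to show
\[
\sigma T_{\rm m}\ge X+\frac{\Delta_0}{X},\qquad X=\frac{\alpha_3}{k\alpha_1}=\frac{\sigma\Delta_{\rm m}+kT_0}{T_1+k\sigma}.
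\]
The right-hand side is convex in $X$, and $X$ lies between $T_0/\sigma$ and $\sigma\Delta_{\rm m}/T_1$. We are left with two inequalities that do not involve $k$:
\begin{equation}\label{eq:ends}
(\tau+2)\Big(T_{\rm m}-\frac{\Delta_0}{T_0}\Big)\ge T_0,\qquad
(\tau+2)\Big(T_{\rm m}-\frac{\Delta_{\rm m}}{T_1}\Big)\ge\frac{\Delta_0}{\Delta_{\rm m}}T_1 .
\end{equation}

From $E\le\tau^2+\tau-2\le\frac98\tau^2$ we get $\Delta_0\le\tau^2(1+\frac94\rho s^2)\le\frac12T_0^2$. With $T_{\rm m}\ge\frac34T_0$ and $\tau\ge2$, this proves the first inequality.

For the second, put $x=C(\tau-1)$. Then $\Delta_{\rm m}=4s^2+2\rho[\tau h-s^2(2+x)]$ and $y-h=C(x-1)$, so
\[
T_1T_{\rm m}-2\Delta_{\rm m}=4\tau^2-8s^2+\rho^2yh+2\rho\big[x^2+\epsilon(1+2C)x-C+4s^2\big].
\]
If $C\ge0$, the bracket is at least $C^2-C+4s^2\ge0$. If $C<0$, then $x<0$ and $\epsilon(1+2C)\le s^2$, so it is at least $x^2+s^2x+4s^2\ge0$. Thus $\Delta_{\rm m}/T_1\le T_{\rm m}/2$, and it remains to check
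\[
(\tau+2)(\tau+\rho h/2)\ge(\Delta_0/\Delta_{\rm m})(2\tau+\rho y).
\]
For $C\le0$ this follows from $\Delta_0\le\Delta_{\rm m}$, $h\ge2$ and $y\le\tau+2$. For $C>0$, use $\Delta_0/\Delta_{\rm m}\le\frac43$, $h\ge2\epsilon$ and $y=\delta+2\epsilon$. It then suffices that $\tau^2+2\tau\ge\frac83\tau+\frac43\rho\delta$. This is clear if $\delta=0$. If $\rho\le4$, the difference of the two sides is at least $(\tau-3)^2+\frac53$.
\end{proof}

The value $8$ is where stable incorrect equilibria first appear.

\begin{lemma}\label{lem:upper}
For every $\RA>8$ there is a triangle with an incorrect equilibrium configuration that is locally exponentially stable for all sufficiently large $k$.
\end{lemma}
\begin{proof}
We have $\rho>4$. Choose $x>2$ so close to $2$ that $x^2<\rho(x-1)$ and $Z=\rho(x-2)+x/(x-1)$ lies in $(2,4)$. This is possible because $Z=2$ and $dZ/dx=\rho-1$ at $x=2$. Put $t=\sqrt{\rho(x-1)}$, $d_2^2=t$ and $d_1^2=1/t$, and consider the equation
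\[
\big(1/t+q(t-C)\big)\big(t+q(1/t-C)\big)=L^2,\qquad q=\rho(1-L).
\]
At $L=0$ and $C=x/t\in(0,1)$, the first factor is positive and the second has a simple zero in $C$. The implicit function theorem gives a solution $C(L)\in(0,1)$ for small $L>0$, with both factors positive. Taking them as $\ell_1^2$ and $\ell_2^2$, we obtain an incorrect equilibrium by \eqref{eq:norm}.

As $L\to0$, we have $\rho(C\tau-2)\to Z$. Proposition~\ref{prop:char} gives $T_0\to2\tau-Zx/t>0$ and $\Delta_0/s^2\to2(\rho-1)(Z-2)>0$. Fix $L>0$ small enough that $Q_0$ is Hurwitz. At an equilibrium the polynomials $Q_\bullet$ do not depend on $k$. As $k\to\infty$,
\[
\Pi(\zeta)/k^2\to Q_0(\zeta),\qquad \Pi(k\zeta)/k^4\to\zeta^2(d_1\zeta+1)(d_2\zeta+1).
\]
So two roots tend to those of $Q_0$, and the other two are asymptotic to $-k/d_1$ and $-k/d_2$.
\end{proof}

\subsection{Moving configurations}
\begin{lemma}\label{lem:unst}
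Assume $\RA\ge1$, or assume $\ell_1=\ell_2$ and $\RA\ge2/(3-C)$. Then, for every $k>0$, every moving configuration is linearly unstable.
\end{lemma}
\begin{proof}
Normalize, so that $\eta=\rho L$ and $q=\rho(1+L)$. Put $X=\kappa(1+\delta)$. The product of the two equations \eqref{eq:norm} is
\[
L^2=1+q\big(\delta(3+\delta)+\epsilon\tau\big)+q^2(\epsilon^2-C\delta)+X+\kappa q\epsilon+k^2 ,
\]
and hence
\begin{equation}\label{eq:L}
L^2>1+X-q\delta(q-3-\delta).
\end{equation}
We claim that $q>1$. Suppose $q\le1$. If $\rho\ge\frac12$, then \eqref{eq:L} gives $L>1$ and $q>2\rho\ge1$, a contradiction. In the isosceles case, $2L=\tau+\kappa+qy>2+2q\epsilon$. This gives $q>\rho(2+q\epsilon)\ge q\rho(3-C)\ge q$, again a contradiction.

Proposition~\ref{prop:char} yields
\begin{align}
\alpha_1&=2\tau-(q+\eta)y-\kappa,\label{eq:a1}\\
\alpha_2&=4s^2(1-\rho)-\eta y(\alpha_1+\eta y)-k^2+\rho s^2X-\kappa\eta\epsilon,\label{eq:a2}\\
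\frac{\alpha_4}{k^2s^2}&=(q-1)(2\rho C\delta-4-4\rho\epsilon)-2\eta\delta(4+\delta)+k^2-\kappa(2\tau-2-\eta-\rho C).\label{eq:a4}
\end{align}
By (F1) we may assume $\alpha_1\ge0$, and must show $\alpha_4<0$ or $\alpha_2<0$.

\emph{Case 1: $L\ge\frac12$.} By \eqref{eq:a1}, $\kappa\le2\tau$, so $k^2=\kappa^2/(\tau+2)\le\kappa\tau/2$. The last two terms of \eqref{eq:a4} therefore sum to at most $\kappa(q-1)$. Equation \eqref{eq:a1} also gives $\kappa-4\le(2-q-\eta)\delta$. Since $\rho\le2\eta$ and $q\le3\eta$,
\[
\frac{\alpha_4}{k^2s^2}<\delta\big[(q-1)(2+\rho-2\eta)-8\eta\big]\le\delta\big[2(q-1)-8\eta\big]\le0 .
\]

\emph{Case 2: $L<\frac12$.} Suppose $\alpha_2\ge0$. Then \eqref{eq:a2} gives
\begin{equation}\label{eq:k2}
0<k^2\le\rho s^2(X-4+4/\rho).
\end{equation}
By \eqref{eq:L}, $q>3$ and $X+\frac34<q(q-3)^2/4$. As $\rho>2q/3>2$, \eqref{eq:k2} gives $X>2$. Hence $q(q-3)^2>11$, so $q>\frac92$ and $\rho>3$.

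Put $\kappa_-=\frac{8}{3(1+\delta)}$ and $\kappa_+=4-\frac52\delta$. From \eqref{eq:k2}, \eqref{eq:a1} and $\rho s^2\le2q\epsilon$ we obtain
\[
k^2\le(1+\delta)\rho s^2(\kappa-\kappa_-),\qquad \kappa_-<\kappa,\qquad \kappa+\rho s^2\le\kappa_+ .
\]
The inequality $\kappa_-<\kappa_+$ forces $\delta<1.1$. Moreover, $(1+\delta)\kappa_+\le4.225$ for all $\delta$, so $\kappa_+<1.6\,\kappa_-$ and $\kappa_+-\kappa_-<0.6\,\kappa$. The arithmetic--geometric mean inequality now gives
\[
\frac{\kappa^2}{4+\delta}=k^2\le(1+\delta)\frac{(\kappa_+-\kappa_-)^2}{4}<0.09(1+\delta)\kappa^2 .
\]
This is impossible, because $0.09(1+\delta)(4+\delta)<0.09\cdot2.1\cdot5.1<1$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\ell_1=\ell_2$, $\theta^\star\le90^\circ$ and $0<\RA<2/(3-C)$. For all sufficiently small $k$ there is a locally exponentially stable moving configuration.
\end{lemma}
\begin{proof}
Take $d_1=d_2=1$, $q=\rho(2+k)/(1-\rho\epsilon)$ and $\ell_i^2=1+k+q\epsilon$. These solve \eqref{eq:ss} with $\iota=1$. As $k\downarrow0$, the ratio $k/\ell_i^3$ takes all small positive values, so scaling covers any given leg length.

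In the proof of Proposition~\ref{prop:char}, we now have $\omega_1=\omega_2$, and $g_1\pm g_2$ are eigenvectors of both $M_{00}$ and $M_{11}$. Hence $\Pi$ is the product of
\begin{gather*}
\zeta^2+\big(2(1+C)-2\eta\epsilon-k\big)\zeta+k(1+C)(2+2\rho\epsilon-k),\\
\zeta^2+\big(2\epsilon(1-q)-k\big)\zeta+k\epsilon(2-2q-k).
\end{gather*}
The hypothesis $\rho(3-C)<1$ says that $q$ tends to a limit below $1$ as $k\downarrow0$. Since $\eta<q$ and $C\ge0$, all coefficients are positive for small $k$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys} with positive gains.
\begin{enumerate}
\item[(a)] Let $1\le\RA\le8$. For every triangle and every $\Rb>0$, the desired shape is locally exponentially stable, there is no incorrect equilibrium configuration, and every moving configuration is linearly unstable. The initial conditions for which $z(t)$ tends to an incorrect steady state form a null set. If $\ell_1=\ell_2$ or $\theta^\star\ge90^\circ$, the same holds for all $\RA\ge1$.
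\item[(b)] For every $\RA\notin[1,8]$, some triangle and some $\Rb>0$ admit a locally exponentially stable incorrect steady state.
\item[(c)] For a given isosceles triangle with $\theta^\star\le90^\circ$, the conclusions of (a) hold for every $\Rb>0$ if and only if $\RA\ge2/(3-\cos\theta^\star)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:eq}, \ref{lem:des} and~\ref{lem:unst}, with (F2), give (a) and the sufficiency in (c). Lemma~\ref{lem:lower} gives the necessity in (c). Since $2/(3-C)\to1$ as $\theta^\star\to0$, it also gives (b) for $\RA<1$. Lemma~\ref{lem:upper} gives (b) for $\RA>8$.
\end{proof}

\section{Convergence Analysis for General Triangles}\label{sec:conv}
We now rule out non-steady limiting motions in two ranges of the bearing gain. The triangle is fixed, and lengths are no longer normalized.

\subsection{Large bearing gain}
Put $P=D-L$ and $\chi^2=f_1^2+f_2^2+P^2(d_1^2+d_2^2)$. Let $\bar u$ be the value of $u$ at the configuration with distances $d_i$ and bearings $g_i^\star$. Then
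\begin{equation}\label{eq:ubar}
g_i^\star\cdot\bar u=f_i+Cf_j+\rho s^2Pd_j .
\end{equation}
We first find a function of the two distances that $\bar u$ decreases.

\begin{lemma}\label{lem:planar}
Let $0<\rho\le4$ and $B>0$. There are $\beta,c>0$ such that $F=\frac14(e_1^2+e_2^2)+\frac\beta2P^2$, with partial derivatives $F_i=f_i+\beta Pd_j$, satisfies $\sum_iF_i\,g_i^\star\cdot\bar u\ge c\chi^2$ whenever $\sigma\le B$.
\end{lemma}
\begin{proof}
Let $\vartheta=B/(B+\min_i\ell_i)<1$. We claim that
\begin{equation}\label{eq:key}
PD(e_1+e_2)\ge-\tfrac14\vartheta\max_if_i^2 .
\end{equation}
Suppose the left side is negative. Then $e_1$ and $e_2$ have opposite signs. Label them so that $e_1$ has the sign of $P$; thus $|e_2|>|e_1|$. From $P=d_2(d_1-\ell_1)+\ell_1(d_2-\ell_2)$ we get $|P|\le d_2|d_1-\ell_1|$, and hence $|P|D\le\vartheta d_2^2|e_1|$. Since $|e_1|(|e_2|-|e_1|)\le e_2^2/4$, the claim follows.

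By \eqref{eq:ubar}, \eqref{eq:key} and $\rho\le4$,
\[
\sum_if_i\,g_i^\star\cdot\bar u=f_1^2+2Cf_1f_2+f_2^2+\rho s^2PD(e_1+e_2)\ge s^2(1-\vartheta)\max_if_i^2 .
\]
The term $\frac\beta2P^2$ contributes $\beta\rho s^2P^2(d_1^2+d_2^2)+\beta\sum_iPd_j(f_i+Cf_j)$. For small $\beta$, Young's inequality absorbs the last sum.
\end{proof}

Adding the bearing potential of \cite{Tron,ChanTAC} to $F$ gives a Lyapunov function for the full system.

\begin{theorem}\label{thm:large}
For every triangle and every $0<\RA\le8$ there is $\bar k$ such that, if $\Rb\ge\bar k$, every feasible solution converges to a point of $\mathcal S_p$. The constant $8$ cannot be increased.
\end{theorem}
\begin{proof}
Sharpness is Lemma~\ref{lem:upper}. Let $k\ge1$. All constants below are independent of $k$.

\emph{Step 1: a uniform bound.} We have $\dot d_i=-\frac k2|b_i|^2-g_i\cdot u$. With $n=|g_1+g_2|\ge|\sin\theta|$, this gives
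\[
\dot\sigma=-\tfrac k2|b|^2-\tfrac12n^2(f_1+f_2)-\rho(a-a^\star)\sigma\sin\theta .
\]
Here $a\sin\theta\ge0$, and $f_1+f_2\ge\sigma^3/8$ for large $\sigma$. For such $\sigma$,
\[
\dot\sigma\le-\tfrac12|b|^2-\tfrac1{32}n^2\sigma^3+8(\rho a^\star)^2/\sigma .
\]
Since $n+\sqrt2|b|\ge|g_1^\star+g_2^\star|>0$, there is $B$ such that $\dot\sigma\le-c$ for $\sigma\ge B$. Thus $\sigma\le B$ eventually.

\emph{Step 2: a Lyapunov function.} Take $F$ from Lemma~\ref{lem:planar}. Let
\[
W=\sum_i(d_i-g_i^\star\cdot z_i)=\tfrac12\sum_id_i|b_i|^2,\qquad V=F+\lambda W,
\]
where the constant $\lambda$ satisfies $\lambda\ge1+|F_i|/2$ on $\{\sigma\le B\}$. Then
\[
\dot V=-\sum_iF_i\,g_i\cdot u-\lambda u\cdot(b_1+b_2)-k\sum_i\big(\lambda+\tfrac12F_i\big)|b_i|^2 .
\]
On this set $|\bar u|+|F_i|=O(\chi)$. Also $|u-\bar u|=O(\sigma|b|)$, because $u$ is a polynomial in the $d_i$ and $g_i$ that vanishes at $d_1=d_2=0$. Consequently
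\[
\dot V\le-c\chi^2+O\big(\chi|b|+|b|^2\big)-k|b|^2 .
\]
For $k$ large, $\dot V\le-c(\chi^2+W)$. The function $\chi^2+W$ is Lipschitz in $z$ on bounded sets, including at collisions, and $\dot z$ is bounded. By Barbalat's lemma \cite{Khalil}, it tends to zero. Its only zeros are $z^\star$ and $0$, so $z(t)$ tends to one of them.

\emph{Step 3: the limit is not $0$.} Let $\Psi=\sum_ig_i^\star\cdot z_i$. Near $z=0$, equation \eqref{eq:ubar} gives $-(g_1^\star+g_2^\star)\cdot\bar u\ge c\sigma$. For small $\sigma>0$ we therefore have
\[
\dot\Psi=\tfrac k2|b|^2-(g_1^\star+g_2^\star)\cdot u\ge\tfrac12|b|^2+c\sigma-O(\sigma|b|)>\tfrac14|b|^2 .
\]
If $z(t)\to0$, then $\Psi$ eventually increases strictly to $0$, so it is negative. Then some $g_i\cdot g_i^\star$ is negative, whence $|b|^2>2$ and $\dot\Psi>\frac12$ for all large $t$. This is a contradiction.

Thus $z(t)\to z^\star$, exponentially by Lemma~\ref{lem:des}. The velocities are integrable, so the positions converge.
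\end{proof}

\subsection{Small bearing gain}
For small $k$ we have $\ell_i>\widehat d$, which is the situation that motivated the area term. Robot \texttt{R1} is then much faster than its neighbors. We work near the gain $\RA=2$ singled out in \cite{Cao} for stationary neighbors.

Identify $\mathbb R^2$ with $\mathbb C$. Put $m=(z_1+z_2)/2$, $r=|w|$, $\xi=m\cdot w$, $\Lambda=\ell_1^2+\ell_2^2$ and $v^\star=g_2^\star-g_1^\star$. Then $a=m\times w$ and
\begin{gather*}
\dot m=-u-\tfrac k2(b_1+b_2),\qquad \dot w=k\big(v^\star-(g_2-g_1)\big),\\
u=(2|m|^2+\tfrac12r^2-\Lambda)m+(\xi-\xi^\star)w+\rho(a-a^\star)Jw .
\end{gather*}
Write $m^\star\overline{w^\star}=\mu\mathrm e^{\mathrm i\varphi}$, where $\mu>0$ and $\sin\varphi\ne0$. For $w\ne0$, define $Y$ by $m=Y\mathrm e^{\mathrm i\varphi}w/r$. Since $\xi w+aJw=r^2m$, for $k\le\varepsilon$ and $|\rho-1|\le\varepsilon$ we get
\begin{equation}\label{eq:fast}
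\dot Y=-(2|Y|^2+\tfrac32r^2-\Lambda)Y+\mu r+O(\varepsilon),\qquad \dot w=O(\varepsilon).
\end{equation}
The remainders are $O(\varepsilon)$ in $C^1$ on compact sets on which the three robots are distinct. The cubic equation $h(2h^2+\frac32r^2-\Lambda)=\mu r$ has a unique positive root $h(r)$, which is simple and hence smooth for $r\ge0$. Let $\Gamma(w)$ be the value of $g_2-g_1$ at $Y=h(r)$, with $\Gamma(0)=0$.

\begin{lemma}\label{lem:slow}
For the planar system $w'=v^\star-\Gamma(w)$, the point $w^\star$ is globally asymptotically stable and has a Hurwitz linearization.
\end{lemma}
\begin{proof}
The ratio $n=r/(2h(r))$ satisfies $r^2=2n^2(\Lambda+2\mu n)/(1+3n^2)$. It therefore increases from $0$ to $\infty$, with $dn/dr>0$. We have $\Gamma(w)=\gamma w/r$, where
\[
\gamma=\frac{\mathrm e^{\mathrm i\varphi}+n}{|\mathrm e^{\mathrm i\varphi}+n|}-\frac{\mathrm e^{\mathrm i\varphi}-n}{|\mathrm e^{\mathrm i\varphi}-n|}.
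\]
As $\gamma/r$ is smooth on $r\ge0$, the map $\Gamma$ is $C^1$. The real part of $\gamma$ is the derivative in $n$ of $|\mathrm e^{\mathrm i\varphi}+n|+|\mathrm e^{\mathrm i\varphi}-n|$, whose second derivative is positive. Its modulus is $2\sin(\theta/2)$, where $\theta$ is the angle subtended by $[-n,n]$ at $\mathrm e^{\mathrm i\varphi}$. Hence both $\re\gamma$ and $|\gamma|$ increase from $0$ to $2$ with positive derivative in $r$.

It follows that $w^\star$ is the only equilibrium. All forward orbits are bounded, since $|v^\star|<2$. For $r>0$, the Jacobian of $\Gamma$ has trace $\frac1r\frac{d}{dr}(r\re\gamma)>0$ and determinant $\frac1{2r}\frac d{dr}|\gamma|^2>0$. So the linearization at $w^\star$ is Hurwitz, and Bendixson's criterion excludes closed orbits. By the Poincar\'e--Bendixson theorem every limit set contains $w^\star$, and therefore equals $\{w^\star\}$.
\end{proof}

\begin{theorem}\label{thm:small}
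For every triangle and every clearance $d_0>0$ there is $\varepsilon>0$ with the following property. Let $0<\Rb\le\varepsilon$ and $|\RA-2|\le\varepsilon$. Then, outside a null set of initial conditions, every feasible solution whose three inter-robot distances are eventually at least $d_0$ converges to a point of $\mathcal S_p$.
\end{theorem}
\begin{proof}
Assume $\varepsilon\le1$. All constants below are independent of the gains. The inequality
\[
m\cdot u\ge(2|m|^2-\Lambda)|m|^2-\tfrac14\big((\xi^\star)^2+\rho(a^\star)^2\big)
\]
gives an eventual bound on $|m|$. For bounded $m$, we have $(g_2-g_1)\cdot w/r\to2>|v^\star|$ as $r\to\infty$, which gives an eventual bound on $r$. The solutions in question thus eventually stay in a fixed compact set $\mathcal K$ on which all three distances are at least $d_0$.

By \eqref{eq:fast}, there is $c_0>0$ such that $\re\dot Y\ge\mu d_0/2$ on $\mathcal K\cap\{|\re Y|\le c_0\}$ for small $\varepsilon$. A solution that stays in $\mathcal K$ therefore falls under one of two cases.

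\emph{Case 1: $\re Y\ge0$ eventually.} For fixed $r>0$ and without the remainder, the $Y$-equation is the gradient flow of a coercive polynomial. It leaves the half-plane $\re Y\ge0$ invariant. Its only equilibrium there is $h(r)$, with eigenvalues $-\mu r/h$ and $-\mu r/h-4h^2$. This equilibrium attracts the half-plane, uniformly on compact sets of $(Y,r)$. By (F3), $|Y-h(r)|$ is eventually as small as we please if $\varepsilon$ is small. Apply (F3) again, in the time $kt$, to the system of Lemma~\ref{lem:slow}. For small $\varepsilon$, the solution then enters any prescribed neighborhood of $z^\star$.

It remains to find a neighborhood, independent of the gains, that is attracted to $z^\star$. By the implicit function theorem, for $(\rho,r)$ near $(1,r^\star)$ the equation $u=0$ has a smooth branch $Y=h_\rho(r)$ through $z^\star$, with $h_1=h$. Put $\tilde Y=Y-h_\rho(r)$ and $\tilde w=w-w^\star$. Let $U(\tilde w)$ be a quadratic Lyapunov function for the linearization in Lemma~\ref{lem:slow}. On a fixed neighborhood of $z^\star$, and for $\rho$ near $1$,
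\[
\tfrac{d}{dt}|\tilde Y|^2\le-c|\tilde Y|^2+O(k)|\tilde Y|(|\tilde Y|+|\tilde w|),\qquad
\dot U\le-ck|\tilde w|^2+O(k)|\tilde Y||\tilde w| .
\]
The sum is negative definite for small $k$. So $z\to z^\star$ exponentially, and the positions converge.

\emph{Case 2: $\re Y\le-c_0$ throughout.} Let $\mathcal T$ be the closed set of states whose forward orbits stay in $\mathcal K\cap\{\re Y\le-c_0\}$. We show that $\mathcal T$ is null. Write $Y=-\mathrm e^{l}(1+\mathrm i\psi)$ and $\alpha=\mu r\mathrm e^{-l}$, so that $\alpha\ge\alpha_0>0$ on this set. Then
\[
\dot\psi=\alpha\psi+O(\varepsilon),\qquad
\dot l=\Lambda-\tfrac32r^2-2\mathrm e^{2l}(1+\psi^2)-\alpha+O(\varepsilon).
\]
Since $\psi$ stays bounded, the first equation forces $\psi=O(\varepsilon)$ on $\mathcal T$.

Suppose two distinct points of $\mathcal T$ differ only in $\psi$. Let $\Delta$ denote the difference between their solutions, and put $X=|\Delta\psi|$ and $Z=|\Delta l|+B|\Delta w|$ with $B\ge1$. As long as $Z\le X$, the solutions are $O(\varepsilon)$ apart. With $\alpha$ evaluated along one of them, the mean value theorem gives, for right derivatives,
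\[
\dot X\ge(\alpha-O(\varepsilon))X,\qquad
\dot Z\le(\alpha-4c_0^2)|\Delta l|+B_0|\Delta w|+O(\varepsilon)X,
\]
where $B_0$ does not depend on $B$. Fixing $B\ge2B_0/\alpha_0$ gives $\dot Z\le(\alpha-c)Z+O(\varepsilon)X$. For small $\varepsilon$, the inequality $Z\le X$ therefore persists and $X$ grows exponentially. This contradicts $X=O(\varepsilon)$.

So $\mathcal T$ meets each line parallel to the $\psi$-axis at most once, and it is null by Fubini's theorem. Along feasible solutions the flow maps are local diffeomorphisms. The initial conditions that reach $\mathcal T$ at some integer time thus form a null set, and this set contains all those of Case 2.
\end{proof}

Table~\ref{tab} lists the gain ranges obtained above.

\begin{table}[ht]
\centering\small
\caption{Conditions on $\RA$. The first five rows hold for all $\Rb>0$ simultaneously.}\label{tab}
\begin{tabularx}{\linewidth}{Xll}
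\toprule
Conclusion & Triangle & Condition\\
\midrule
No incorrect steady state & isosceles & iff $\RA\ge2/(1-\cos\theta^\star)$\\
No moving configuration & any given one & iff $\RA\ge R_{\rm mv}$\\
$z^\star$ is the only stable steady state & all at once & iff $1\le\RA\le8$\\
 & isosceles, $\theta^\star\le90^\circ$ & iff $\RA\ge2/(3-\cos\theta^\star)$\\
 & $\theta^\star\ge90^\circ$ & if $\RA\ge1$\\
\addlinespace
All feasible solutions converge ($\Rb$ large) & any given one & if $0<\RA\le8$\\
Almost all solutions with clearance $d_0$ converge ($\Rb$ small) & any given one & if $\RA$ is near $2$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Numerical Example}\label{sec:num}
We evaluate our formulas on the two shapes whose trajectories are plotted in \cite{Chan}, where $\Rb=16$ and $\widehat d=2\sqrt3$.

For an equilateral triangle with side $\ell>\widehat d$, Theorem 1 of \cite{Chan} requires $\RA=4$. For $\ell=10$, Theorem~\ref{thm:exist}(b) shows that moving configurations exist up to $\RA\approx3.41$. By Theorem~\ref{thm:main}(c), they are unstable at every size once $\RA\ge0.8$, and no smaller value has this property. This agrees with the simulations of \cite{Chan}, which found drift for $\RA\le0.75$ and none for $\RA\ge1$.

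For the scalene triangle with $\ell_1=10$, $\ell_2=15$ and $\theta^\star=60^\circ$, we get $R_{\rm mv}=(13+\sqrt{601})/9\approx4.17$. At every bearing gain, $z^\star$ is thus the only steady state for $R_{\rm mv}\le\RA\le32$, and the only stable one for $1\le\RA\le8$.

\section{Conclusions \& Future Work}\label{sec:concl}
In the (\textbf{1D2B}) setup with a signed area term, $[1,8]$ is exactly the set of gain ratios that make the desired shape the only stable steady state for all triangles and all bearing gains. For isosceles triangles, one inequality decides whether any incorrect steady state exists. We proved convergence for arbitrary triangles at large bearing gain with $\RA\le8$, and, under a clearance condition and up to a null set, at small bearing gain with $\RA$ near $2$.

Our results do not guarantee collision avoidance. Outside these two regimes they also do not exclude periodic or more complicated motions. Whether almost every feasible solution converges for all $\Rb>0$ and all $\RA\in[1,8]$ remains open.

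\begin{thebibliography}{99}
\bibitem{Anderson} B.~D.~O. Anderson, Z.~Sun, T.~Sugie, S.~Azuma, and K.~Sakurama. Formation shape control with distance and area constraints. \emph{IFAC Journal of Systems and Control}, 1:2--12, 2017.
\bibitem{Bishop} A.~N. Bishop, T.~H. Summers, and B.~D.~O. Anderson. Stabilization of stiff formations with a mix of direction and distance constraints. In \emph{IEEE International Conference on Control Applications}, 2013.
\bibitem{Cao} Y.~Cao, Z.~Sun, B.~D.~O. Anderson, and T.~Sugie. Almost global convergence for distance- and area-constrained hierarchical formations without reflection. In \emph{IEEE International Conference on Control and Automation}, pages 1534--1539, 2019.
\bibitem{Chan} N.~P.~K. Chan, B.~Jayawardhana, and H.~Garcia de Marina. Securing isosceles triangular formations under heterogeneous sensing and mixed constraints. arXiv:2101.00474, 2021.
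\bibitem{ChanTAC} N.~P.~K. Chan, B.~Jayawardhana, and H.~Garcia de Marina. Stability analysis of gradient-based distributed formation control with heterogeneous sensing mechanism: The three robot case. \emph{IEEE Transactions on Automatic Control}, 67:4285--4292, 2022.
\bibitem{Chen} J.~Chen, B.~Jayawardhana, and H.~Garcia de Marina. Scaling up the formation of agents with heterogeneous sensing: mixed distance and bearing-only. arXiv:2311.12195, 2023.
\bibitem{Khalil} H.~K. Khalil. \emph{Nonlinear Systems}. Prentice Hall, third edition, 2002.
\bibitem{Liu} T.~Liu, M.~de Queiroz, P.~Zhang, and M.~Khaledyan. Directed formation control of $n$ planar agents with distance and area constraints. arXiv:1901.10564, 2019.
\bibitem{Oh} K.-K. Oh, M.-C. Park, and H.-S. Ahn. A survey of multi-agent formation control. \emph{Automatica}, 53:424--440, 2015.
\bibitem{Shub} M.~Shub. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
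\bibitem{Sugie} T.~Sugie, F.~Tong, B.~D.~O. Anderson, and Z.~Sun. On global convergence of area-constrained formations of hierarchical multi-agent systems. arXiv:2009.03048, 2020.
\bibitem{Tron} R.~Tron, J.~Thomas, G.~Loianno, K.~Daniilidis, and V.~Kumar. Bearing-only formation control with auxiliary distance measurements, leaders, and collision avoidance. In \emph{IEEE Conference on Decision and Control}, pages 1806--1813, 2016.
\end{thebibliography}

\end{document}
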